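# Tight Lower Bounds for Training Support Vector Machines by Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcázar, Dai, Tanaka and Watanabe train a Support Vector Machine with $m$ examples, $n$ attributes and soft margin parameter $1/k$ in $O(kn\log m)$ expected rounds, each of which solves the same problem on a small subset. We determine how far this can be improved by algorithms that solve the unmodified problem on subsets, read at most $r$ new examples per round, and learn only which other examples violate the local solution or how it ranks them. For $n\ge2$ and $C(k+n)^3\le r\le m/(C(k+n))$, with $C$ an absolute constant, the optimal expected number of rounds is $\Theta((k+n)\log m/\log r)$. Thus the factor $k$ is necessary even in the plane. For the same range of $r$, fixed $n\ge3$, $k\ge2$, data in the unit ball and small $\epsilon\le k^{-3}$, we show that $\Theta(\min\{k,\log(1/\epsilon)\}\log m/\log r)$ rounds are necessary and sufficient for accuracy $\epsilon$ when only violators are reported.

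**Keywords** Support Vector Machine · Subset selection · Random sampling · Combinatorial dimension · Lower bound

## 1 Introduction

A *Support Vector Machine* (SVM) separates two classes of examples by a hyperplane that depends on only some of them, the support vectors. This suggests a way to train on a large data set: solve the problem on a subset, compare the remaining examples with the local solution, and use the outcome to select a better subset. We call one such step a *round*. The oldest method of this kind is chunking [5]. Since each round scans the data and solves a quadratic program, the number of rounds is the basic measure of cost. This paper asks how small it can be.

Balcázar, Dai, Tanaka and Watanabe [2] obtained a guarantee by adapting Clarkson's reweighting technique [7, 9]. For $m$ examples in $\mathbb R^n$ and soft margin parameter $D=1/k$, their algorithm OptSoftMargin samples $6\delta^2$ examples per round, and they bound its expected number of rounds by $6\delta\ln m$. Here $\delta$ is the combinatorial dimension, for which they proved $\delta\le k(n+1)$ and asked for a better bound.

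The dependence on $k$ matters, because $k$ must exceed the number of outliers in each class. One might expect it to be an artifact of the analysis. The solution has only $n+2$ parameters, the violators in each class are cut off by a halfspace, and [2] gives an equivalent problem whose combinatorial dimension is $n+1$ for every $k$.

We show that the dependence is necessary. Consider any randomized algorithm that selects its subsets adaptively and reads at most $r$ new examples per round. After each round it is told the violators, and even the order of all $m$ examples along the current weight vector. So it may prefer the worst violators or the examples nearest to the margin. For $n\ge2$ and $m\ge8(2k+n)r$, it still needs
$$\Omega\left((k+n)\,\frac{\log (m/(k+n))}{\log (4r)}\right)$$
expected rounds to find an optimal subset (Theorem 4.3). The hard data sets are linearly separable. Even in the plane, they force the algorithm to search for $k$ support vectors essentially one after another.

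The bound is matched when $r$ is at least a constant times $(k+n)^3$ (Corollary 6.3). For this we note that the worst-case combinatorial dimension is exactly $2k+n-1$ (Theorem 2.2). The bound of [2] then becomes $O((k+n)\log m)$, and we prove that OptSoftMargin needs this many rounds when $n\ge2$ and $m$ exceeds a polynomial in $k+n$ (Theorem 4.4).

These data sets require high precision, so we also study training to accuracy $\epsilon$ on data in the unit ball. With $r$ as above, a variant of OptSoftMargin needs only $O(n\log(1/\epsilon)\log m/\log r)$ rounds, whatever $k$ is (Theorem 6.2). An explicit example in $\mathbb R^3$ shows that the better of the two upper bounds is optimal for fixed $n\ge3$, $k\ge2$ and small $\epsilon\le k^{-3}$, among algorithms that are told only the violators (Theorem 5.1).

The closest lower bounds that we know concern linear programming in the plane over data streams. They are due to Chan and Chen [6] and to Assadi, Karpov and Zhang [1]. They correspond to our factor $\log m/\log r$, and they involve no soft margin and no growth with the dimension. Assadi et al. also showed that multiplying weights by a large factor reduces Clarkson's $\log m$ to about $\log m/\log r$, and we use their idea in Sect. 6. Zhang, Saha and Vishwanathan [13] proved lower bounds for cutting plane training in a dimension that grows with $1/\epsilon$.

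Our lower bounds concern subset selection and not SVM training in general. For example, Bern and Eppstein [4] use the ellipsoid method to train in time near-linear in $m$ and polynomial in $n$ and the input precision, with no factor $k$. We do not cover methods that change $D$, merge examples, use the numerical scores of unread examples, or freeze dual variables at nonzero values, as sequential minimal optimization does. Our results say that some departure of this kind is needed to remove the factor $k$ from exact training.

## 2 Support Vector Machines, Combinatorial Dimension, and Subset Selection

We use the formulation of Bennett and Bredensteiner [3], as does [2]. Let $X$ index $m$ examples $x_i\in\mathbb R^n$, not necessarily distinct, with labels $y_i=\pm1$. Let $k$ be a positive integer. A set $R\subseteq X$ is *admissible* if it has at least $k$ examples of each label.

Put $g_i=(-x_i,1,0)$ if $y_i=1$, and $g_i=(x_i,0,-1)$ otherwise. For $z=(w,\theta_+,\theta_-)$, the number $g_i\cdot z$ is the signed slack $\theta_+-w\cdot x_i$ or $w\cdot x_i-\theta_-$. The training problem on an admissible $R$ and its dual are as follows.

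Max Soft Margin (P1)
$$\text{min.}\quad \frac12\|w\|^2-(\theta_+-\theta_-)+\frac1k\sum_{i\in R}\max(0,g_i\cdot z).$$

Reduced Convex Hull (P2)
$$\text{min.}\quad\Big\|\sum_{i\in R}y_is_ix_i\Big\|\qquad\text{s.t.}\quad\sum_{y_i=1}s_i=\sum_{y_i=-1}s_i=1,\quad 0\le s_i\le\frac1k .$$

By duality [3], (P1) has a unique optimal vector $w_R$, which equals $\sum y_is_ix_i$ for every optimal $s$. Its optimal value is $\phi(R)=-\frac12\|w_R\|^2$.

We call $w_R\cdot x_i$ the *score* of example $i$. For $\theta_+$ we take the $k$th smallest score of a positive example in $R$, and for $\theta_-$ the $k$th largest score of a negative one. These thresholds are optimal and leave fewer than $k$ outliers in each class, as in [2]. We call the resulting $z_R$ the *local solution*. For $i\in R$ and optimal $s$, complementary slackness gives
$$s_i>0\ \Rightarrow\ g_i\cdot z_R\ge0,\qquad s_i<1/k\ \Rightarrow\ g_i\cdot z_R\le0. \tag{1}$$

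*Remarks on Notation* As in [2], we assume $w_X\ne0$, which implies $w_R\neq0$ for all admissible $R$. We write $\operatorname{gap}(R)=\phi(X)-\phi(R)\ge0$. A weight $s_i$ is *fractional* if $0<s_i<1/k$. The unit vectors are $e_1,e_2,\dots$. From now on,
$$\delta=2k+n-1 .$$

### 2.1 Violators and Bases

A *violator* of an admissible $R$ is an example $i\notin R$ with $g_i\cdot z_R>0$. A *basis* of $R$ is a minimal admissible subset with the same value of $\phi$. The *combinatorial dimension* is the largest size of a basis.

**Lemma 2.1** *If $i$ violates $R$, then $\phi(R\cup\{i\})>\phi(R)$. If $S$ contains no violator of $R$, then $\phi(R\cup S)=\phi(R)$.*

*Proof* Minimizing (P1) over the thresholds leaves $\frac12\|w\|^2$, minus the mean of the $k$ smallest values $w\cdot x_i$ in the positive class, plus the mean of the $k$ largest in the negative class. Adding a violator decreases this function nowhere and increases it at its unique minimizer $w_R$. Adding nonviolators decreases the objective of (P1) nowhere and does not change it at $z_R$. □

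The next proof combines two familiar counts, of the support vectors on the margin [10] and of those with maximal weight [12]. A bound of similar form is stated without proof for regression in [2, Theorem 5.2].

**Theorem 2.2** *Every basis has at most $\delta$ elements. For all $n,k\ge1$, some data set has a basis of size $\delta$.*

*Proof* Take an optimal $s$ for a basis, with as few fractional weights as possible. By minimality of the basis, all weights are positive. The vectors $g_i$ of the fractional weights are linearly independent, since moving $s$ along a dependence preserves $w$ and both sums. By (1) they are orthogonal to the local solution. As $w\ne0$, there are at most $n+1$ of them, and at most $n$ if they all have the same label. A class with $f\ge1$ fractional weights has at most $k-1+f$ examples, and a class with none has $k$. In every case the total is at most $2k+n-1$.

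For tightness, put $k$ negative examples at $-e_n$ and $k-1$ positive examples at $-e_n/2$. Put $n$ more positive examples at the vertices of a simplex in $e_n^\perp$ with centroid $0$. The last coordinate of $\sum y_is_ix_i$ is positive, and is smallest exactly when the $k-1$ examples all have weight $1/k$. The other coordinates then vanish exactly when each vertex has weight $1/(kn)$. So the optimal $s$ is unique and uses all $\delta$ examples. □

### 2.2 Subset Selection Algorithms

A *subset selection algorithm with budget $r$* initially knows $n$, $k$, $m$ and the labels. In each round it names a set $R\subseteq X$, of which at most $r$ members have not been named before. It receives the coordinates of the examples in $R$. If $R$ is admissible, it also receives the indices of all violators of $R$.

An algorithm *with rankings* receives in addition the order of all $m$ scores, including ties. This order determines the violators, because both thresholds are scores of members of $R$.

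Memory, computation and randomness are unlimited. The cost of *exact training* is the number of the first round with $\operatorname{gap}(R)=0$. The cost of *accuracy $\epsilon$* is the number of the first round with $\operatorname{gap}(R)\le\epsilon$. The algorithm need not recognize that round.

## 3 Hiding the Support Vectors

Both of our constructions hide support vectors in the same way. Choose strings $\sigma_1,\dots,\sigma_J\in\{1,\dots,B\}^h$ independently and uniformly. *Cluster $j$* consists of $B^h$ positive examples, indexed by the strings $\pi$ of length $h$. The *depth* of example $(j,\pi)$ is the length of the longest common prefix of $\pi$ and $\sigma_j$. The one example of depth $h$ is the *key* of the cluster. The coordinates of an example will depend only on its index and its depth. Hiding a string behind prefix lengths is a standard device in black-box lower bounds; see, e.g., [8].

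Consider a player who wants to learn the strings. The player knows a prefix of each $\sigma_j$, of length $\kappa_j$, initially $0$. There are two moves.

- A *guess* asks whether the next symbol of a chosen string has a chosen value. A correct guess extends the known prefix.
- A *gift* reveals the next symbol of a chosen string.

**Lemma 3.1** *Let $B=4r$. If each round contains at most $r$ wrong guesses and at most three gifts, then the expected number of rounds until all strings are known is at least $3Jh/16$.*

*Proof* Consider one of the $Jh$ symbols, and fix the other symbols and the player's random bits. Answer "no" to all guesses about this symbol, and list the first $r$ values that are guessed for it, or fewer if the guessing ends sooner. The list does not depend on the symbol, so the symbol is outside the list with probability at least $3/4$. In that case the symbol is learned only as a gift or after $r$ wrong guesses about it. In $T$ rounds this can happen to at most $3T+T$ symbols. Hence $4\,\mathrm E[T]\ge3Jh/4$. □

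The player can find the depth of $(j,\pi)$ with at most one wrong guess. If $\pi$ disagrees with the known prefix, the depth is already known. Otherwise the player guesses the further symbols of $\pi$ until one is wrong or none is left.

So the player can supply the coordinates requested by an algorithm with budget $r$, using at most $r$ wrong guesses per round. In doing so the player maintains the following property:
$$\text{every named example of cluster } j \text{ has depth at most }\kappa_j. \tag{2}$$
In particular, all strings are known once all keys have been named.

It remains to place the examples so that every key is needed, and so that three gifts determine the rest of the answer to *every* set $R$. The difficulty is that an algorithm may choose a poor subset deliberately, in order to get a hyperplane that cuts many clusters.

## 4 Lower Bounds for Exact Training

### 4.1 Derivation of the Data Sets

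Let $n\ge2$ and $d=n-1$. We write a point as $(a,b)$, with *position* $a\in\mathbb R^d$ and *height* $b$.

Let $I$ index the positive examples. Fix positions $a_i$, $i\in I$, and a *target* $\tau\in\mathbb R^d$, such that all their coordinates together are algebraically independent over $\mathbb Q$. Fix distinct rationals $c_i\in[1,2]$. A *level map* $\lambda:I\to\{1,\dots,N+1\}$ and a number $\eta>0$ define a data set. Its positive examples are
$$x_i=(a_i,b_i),\qquad b_i=c_i\eta^{\lambda(i)},$$
and its negative examples, at least $k$ in number, all lie at $(\tau,-1)$.

Only the weights of the positive examples matter in (P2). With $\bar a=\sum s_ia_i$ and $\bar b=\sum s_ib_i$, an optimal $s$ gives
$$w_R=(\bar a-\tau,\,1+\bar b)=(1+\bar b)\,(v,1),\qquad v=\frac{\bar a-\tau}{1+\bar b}. \tag{3}$$
Hence the examples are ranked by $v\cdot a+b$.

We say that $S\subseteq I$ *covers* $\tau$ if $\tau=\sum_{i\in S}s_ia_i$ for some $s_i\in[0,1/k]$ with sum $1$. The next lemma says that high levels are invisible unless $R$ already covers the target with examples of high level.

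**Lemma 4.1** *For all sufficiently small $\eta$, the following holds for every level map $\lambda$, every admissible $R$, and every $\Lambda\in\{1,\dots,N\}$ such that $\{i\in R\cap I:\lambda(i)>\Lambda\}$ does not cover $\tau$.*

(a) *The ranking for $R$ is determined by the restriction of $\lambda$ to $R$ and by the map $\min(\lambda,\Lambda+1)$.*

(b) *If $\{i\in I:\lambda(i)=N+1\}$ covers $\tau$, then $\operatorname{gap}(R)>0$.*

*Proof* There are finitely many triples $(\lambda,R,\Lambda)$, so we may fix one and let $\eta\to0$. Let $\mathbb F$ be the field generated by the coordinates of $\tau$ and of the $a_i$ with $i\in R\cap I$.

In an optimal $s$ with the fewest fractional weights, the fractional examples are affinely independent. Once we know which weights are $0$ and which are $1/k$, the others are therefore given by Cramer's rule. This yields finitely many candidates for $s$, each a rational function of $\eta$ over $\mathbb F$. Whether a candidate is feasible and optimal depends on the signs of finitely many rational functions. So one candidate $s(\eta)$ is optimal for all small $\eta$. Both $s(\eta)$ and $v$ are bounded, so they have power series in $\eta$ with coefficients in $\mathbb F$.

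We claim that $v$ has a nonzero term of order at most $\Lambda$. Suppose instead that $v=O(\eta^{\Lambda+1})$. By (3), $\tau=\sum s_i(0)a_i$. By algebraic independence, the $s_i(0)$ are not all in $\{0,1/k\}$. Their sum is $1$, so two of them are fractional, say those of $p$ and $p'$. For small $\eta$, (1) shows that $p$ and $p'$ both have score $\theta_+$. Thus
$$b_p-b_{p'}=v\cdot(a_{p'}-a_p)=O(\eta^{\Lambda+1}).$$
Since $c_p\ne c_{p'}$, both levels exceed $\Lambda$. Again by (1), every $i$ with $s_i(0)>0$ satisfies
$$0<b_i\le b_p+v\cdot(a_p-a_i)=O(\eta^{\Lambda+1}),$$
so its level exceeds $\Lambda$ too. These examples cover $\tau$, a contradiction. Hence $v=v_0\eta^{o}+O(\eta^{o+1})$ with $o\le\Lambda$ and $0\ne v_0\in\mathbb F^d$.

(a) The vector $v$ is determined by the levels in $R$. So are all comparisons among members of $R$ and negative examples. Now let $i\in I-R$, and let $(a',b')$ be any other example. In $v\cdot(a_i-a')+b_i-b'$, the coefficient of $\eta^o$ is $v_0\cdot(a_i-a')$ plus a rational number. It is nonzero, because the coordinates of $a_i$ are algebraically independent over $\mathbb F(a')$. The comparison is therefore decided by the terms of order at most $\Lambda$. These depend only on $v$ and $\min(\lambda,\Lambda+1)$.

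(b) The function $\|\bar a-\tau\|+\sum_{\lambda(i)\le\Lambda}s_i$ does not involve $\eta$, and it is positive on the compact feasible set of (P2) for $R$. Let $2c>0$ be its minimum. Then $\|w_R\|^2\ge1+\min(c^2,2c\eta^N)$. On the other hand, $\|w_X\|^2\le(1+2\eta^{N+1})^2$, which is smaller for small $\eta$. □

Next we choose the positions. Let $J=k+n-2$, and define *sites* $p_1,\dots,p_{J+1}\in\mathbb R^d$ by
$$p_j=(2k)^{k-j}e_1\quad(1\le j\le k),\qquad p_{k+l-1}=e_l\quad(2\le l\le d),\qquad p_{J+1}=0 .$$
Define $\tau_0$ by
$$k\tau_0=p_1+\dots+p_{k-1}+\frac{e_1+\dots+e_d}{n}.$$
Each positive example is assigned to a site. We choose its position close to that site and $\tau$ close to $\tau_0$, keeping the coordinates algebraically independent.

**Lemma 4.2** *If these perturbations are small enough, then the following hold.*

(a) *A set with one example at each site covers $\tau$.*

(b) *For $j\le J$, a set with no example at site $j$ and at most one at each earlier site does not cover $\tau$.*

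*Proof* (a) Give weight $1/k$ to the first $k-1$ examples. The other sites are the vertices $e_1,\dots,e_d,0$ of a simplex, and $k\tau_0-p_1-\dots-p_{k-1}$ is its centroid. After a small perturbation this point is still inside the simplex. Its barycentric coordinates, divided by $k$, are the remaining weights.

(b) Consider $k\bar a$ before the perturbation. If $j<k$, its first coordinate is at most $\sum_{l<j}(2k)^{k-l}+\frac12(2k)^{k-j}$. If $j=k$, its first coordinate is at most $\sum_{l<k}(2k)^{k-l}$. If $j>k$, its coordinate $j-k+1$ is $0$. In each case this coordinate is at least $1/n$ below that of $k\tau_0$. Perturbations smaller than $1/(2kn)$ cannot close the difference. □

We assign cluster $j$ of Sect. 3 to site $j$, and one more positive example, the *anchor*, to site $J+1$. Positions are fixed before the strings are drawn. Let $N=Jh$. The keys and the anchor get level $N+1$. An example of cluster $j$ with depth $\ell<h$ gets level
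$$(j-1)h+\ell+1 .$$
The remaining $m-JB^h-1$ examples are negative. We will have $B^h\le m/(2\delta)$, so there are at least $m/2\ge k$ of them.

If $R$ lacks the key of cluster $j$, then Lemma 4.2 shows that Lemma 4.1(b) applies with $\Lambda=jh$. Hence
$$\operatorname{gap}(R)=0\quad\Longrightarrow\quad R\text{ contains all keys}. \tag{4}$$

### 4.2 Arbitrary Subset Selection

**Theorem 4.3** *Let $n\ge2$, $k,r\ge1$ and $m\ge8\delta r$. There is a distribution on linearly separable data sets on which every subset selection algorithm with budget $r$, even with rankings, needs at least*
$$\frac3{16}\,(k+n-2)\left\lfloor\log_{4r}\frac m{2\delta}\right\rfloor$$
*expected rounds for exact training.*

*Proof* Use the data sets above with $B=4r$ and $h=\lfloor\log_B(m/2\delta)\rfloor$. We show that the player of Sect. 3 can simulate each round with one gift.

The player first finds the depths of the examples in $R$. If all strings are now known, the game is over. If $R$ is not admissible, the round is complete. Otherwise let $\sigma_j$ be the first incomplete string, and put $\Lambda=(j-1)h+\kappa_j+1$.

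By (2), $R$ has no example of level above $\Lambda$ in cluster $j$. In each earlier cluster only the key has level above $\Lambda$. So Lemma 4.2(b) gives the hypothesis of Lemma 4.1.

The player takes the next symbol of $\sigma_j$ as a gift. This determines $\min(\lambda,\Lambda+1)$ on cluster $j$. The earlier clusters are known completely, and all levels in later clusters exceed $\Lambda$. By Lemma 4.1(a), the player can now compute the ranking.

By (2) and (4), all strings are known by the round in which the algorithm succeeds. Lemma 3.1 gives the bound. □

*Remarks* The bound also holds for an algorithm that only has to output $w_X$ and never errs. While $\sigma_j$ is incomplete, all values of $\Lambda$ used so far are below $jh$. So all answers are consistent with the data set in which the key of cluster $j$ has level $jh$ instead. By the estimates in the proof of Lemma 4.1(b), that data set has a longer optimal vector, so the algorithm cannot stop.

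For $m=8\delta r$ the bound is $\Omega(m/r)$, within a constant factor of reading the entire data set.

The assumption $n\ge2$ is needed. On the line $w_R$ always has the sign of $w_X$, so a single ranking displays an optimal subset.

### 4.3 Weight Doubling

OptSoftMargin cannot save the factor $\log r$ that Theorem 4.3 allows. To state this, we call an algorithm a *doubling algorithm with sample size $r$* if it works as follows. It keeps positive weights $u(i)$, with total $u(X)$. In each round it uses fresh random bits to draw at most $r$ examples, including each $i$ with probability at most $r\,u(i)/u(X)$. It may add a fixed set of at most $r$ examples, for instance to keep $R$ admissible. After seeing the answer, it multiplies each weight by a factor in $[1,2]$. OptSoftMargin has this form.

**Theorem 4.4** *Let $n\ge2$, $r\ge\delta$ and $B=\lfloor m/(2\delta)\rfloor\ge(16r)^4$. There is a distribution on data sets on which every doubling algorithm with sample size $r$, even with rankings, needs at least $\frac14(k+n-2)\lfloor\frac14\log_2B\rfloor$ expected rounds for exact training.*

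*Proof* Use the data sets of Sect. 4.1 with this $B$ and $h=1$. Put $Q=\lfloor\frac14\log_2B\rfloor$. Let $T_j$ be the first round by which the keys of clusters $1,\dots,j$ have all been named, with $T_0=0$. Let $E_j$ be the event that $T_{j-1}\le JQ$ and $T_j\le T_{j-1}+Q$. We show that $\Pr[E_j]\le1/4$.

Consider a comparison run with the same random bits and the same data, except that every example of cluster $j$ has level $j$. This run is independent of $\sigma_j$. Let $T$ be its value of $T_{j-1}$. Before round $T$, each $R$ lacks the key of some cluster $j'<j$. By Lemmas 4.2(b) and 4.1(a) with $\Lambda=j'$, the two runs receive the same answers in those rounds, as long as the key of cluster $j$ is not named.

Call an example of cluster $j$ *exposed* if, in the comparison run, one of the following holds:

- it belongs to the fixed set, or is drawn in the first $\min(T,JQ)$ rounds;
- $T\le JQ$, and its weight exceeds $u(X)/\sqrt B$ at the start of round $\max(T,1)$.

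At most $r(JQ+1)+\sqrt B$ examples are exposed. Since $J\le r\le B^{1/4}/16$ and $Q\le B^{1/4}$, the key is exposed with probability at most $1/8$.

Suppose that the key is not exposed. If $T>JQ$, then $T_{j-1}>JQ$ and $E_j$ fails. Otherwise $T_{j-1}=T$, and in round $T+t$ the key has at most a fraction $2^t/\sqrt B$ of the total weight. It is therefore drawn in rounds $T+1,\dots,T+Q$ with probability at most $r2^{Q+1}/\sqrt B\le1/8$. This proves $\Pr[E_j]\le1/4$.

By Markov's inequality, with probability at least $1/2$ no more than $J/2$ of the events $E_j$ occur. In that case $T_J\ge JQ/2$. The theorem follows from (4). □

For the choice $r=6\delta^2$ of [2], this gives $\Omega((k+n)\log m)$ rounds once $m$ exceeds a constant times $\delta^9$.

## 5 Extension to Approximate Training

The data sets of Sect. 4 use a new scale for every hidden symbol. We now give explicit rational data sets that use only a constant number of bits of accuracy for each whole string.

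**Theorem 5.1** *Let $n\ge3$, $2\le J\le k$, $m\ge8\delta r$ and $0\le\epsilon\le k^{-2}10^{-22J-3}$. There is a distribution on data sets in the unit ball on which every subset selection algorithm with budget $r$, without rankings, needs at least $\frac3{16}J\lfloor\log_{4r}(m/2\delta)\rfloor$ expected rounds for accuracy $\epsilon$.*

We work in $\mathbb R^3$, and pad with zeros if $n>3$. The data will be scaled into the unit ball at the end. Take $B$ and $h$ as in Theorem 4.3, and put
$$M=100^J,\qquad \eta=\frac1{200kM^5},\qquad H=2\eta M^3=\frac1{100kM^2}.$$
The *sites* are now the even integers $t_j=100^{J+1-j}$, $1\le j\le J$, and $t_{J+1}=0$. An example at site $t$ has position $a(t)=(t,t^2)$.

Cluster $j$ lies at site $t_j$. Its key has height $0$, and its examples of depth $\ell<h$ have height $(2-\ell/h)\eta t_j^3$. Another $k$ positive examples lie at the origin. So all positive examples have heights in $[0,H]$. The remaining examples, at least $k$ in number, are negative. They lie at $(\tau,-1)$, where
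$$k\tau=\sum_{j=1}^Ja(t_j)-\Big(\frac12,\frac{101}2\Big).$$

The vector $(\frac12,\frac{101}2)$ is a combination of $a(100)$ and $a(100^2)$ with coefficients in $(0,1)$. Since $J\le k$, the keys and the examples at the origin cover $\tau$. Thus $w_X=(0,0,1)$.

Fix an admissible $R$ and an optimal $s$, and define $v$ by (3). Let $\alpha_j$ be $k$ times the total weight at site $t_j$, and put
$$\Delta=k(\bar a-\tau)=k(1+\bar b)v=\sum_{j=1}^J(\alpha_j-1)a(t_j)+\Big(\frac12,\frac{101}2\Big).$$
Above $a(t)$, the plane $w_R\cdot x=\theta_+$ has height
$$P(t)=\frac{\theta_+}{1+\bar b}-v_1t-v_2t^2 .$$
The violators are the positive examples outside $R$ that lie strictly below this plane.

A site $t$ is *low* if $0\le P(t)\le H$. It is *touched* if the plane contains an example of $R$ at that site. Touched sites are low, and by our choice of $\theta_+$ at least one site is touched. We need four facts.

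**Fact 1** *If two sites are low, then at least two are touched. If three sites are low, then at least three are touched and $\|\Delta\|_\infty\le1/(10M)$.*

*Proof* For distinct low sites $t,t'$ we have $|v\cdot(1,t+t')|\le|P(t)-P(t')|\le H$. Hence $|\Delta\cdot(1,t+t')|\le2kH<1/2$. With three low sites we get $|v_2|\le2H$ and $|v_1|\le5MH$, and so $\|\Delta\|_\infty\le10kMH=1/(10M)$.

A site with nonintegral $\alpha_j$ has a fractional weight, so it is touched by (1). Since $\sum_{j\le J+1}\alpha_j=k$, the number of such sites is not one. If there are none, then $\Delta\in\mathbb Z^2+(\frac12,\frac12)$. Then $\Delta\cdot(1,t+t')\in\mathbb Z+\frac12$ for all sites $t,t'$, so no two sites are low. If there are exactly two, say $t$ and $t'$, then
$$\Delta\in\mathbb Z^2+\Big(\frac12,\frac12\Big)+\mathbb R\,(1,t+t').$$
Then $|\Delta\cdot(t+t',-1)|\ge1/2$, which contradicts $\|\Delta\|_\infty\le1/(10M)$. So no three sites are low. □

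**Fact 2** *Suppose that $R$ lacks the key of cluster $j$. Let $\beta$ be $k$ times the total weight of the examples other than keys in clusters $1,\dots,j$. Then $\|\Delta\|_\infty\ge1$ or $\beta\ge M^{-2}$.*

*Proof* Let $f(t)=t(t-t_{j+1})$. Then
$$\Delta\cdot(t_{j+1},-1)=\sum_{l=1}^J(1-\alpha_l)f(t_l)+\frac{t_{j+1}-101}2 .$$
For $l\le j$ we have $0<f(t_l)\le M^2$, so these terms sum to at least $f(t_j)-\beta M^2$. For $l>j$ we have $-t_lt_{j+1}\le f(t_l)\le0$, so these terms sum to at least $-2t_{j+1}^2$. Using $t_{j+1}\le t_j/100$ and $t_j\ge100$, we obtain
$$t_j\|\Delta\|_\infty+\beta M^2\ge0.9\,t_j^2>t_j+1 .$$
This implies the claim. □

**Fact 3** *Let $\zeta_1>\zeta_2>\zeta_3>\zeta_4$ be sites with $P(\zeta_i)=\gamma_i\eta\zeta_i^3$, where $\gamma_i=0$ if $\zeta_i=0$. If $\gamma_l=0$ for all $l<i$ and $|\gamma_l|\le2$ for all $l>i$, then $|\gamma_i|<1$.*

*Proof* The third divided difference of $P$ vanishes. So $\sum_l\pm\gamma_l\omega_l=0$, where $\omega_l=\zeta_l^3/\prod_{l'\ne l}|\zeta_l-\zeta_{l'}|$. The distance between two sites is between $0.99$ and $1$ times the larger one. Up to factors in $[1,0.99^{-3}]$, the numbers $\omega_l$ are therefore
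$$1,\qquad\frac{\zeta_2}{\zeta_1},\qquad\frac{\zeta_3^2}{\zeta_1\zeta_2},\qquad\frac{\zeta_4^3}{\zeta_1\zeta_2\zeta_3}.$$
Thus $\omega_{l+1}\le\omega_l/90$, which gives $|\gamma_i|\le2/89$. □

Note that at a touched site the coefficient $\gamma$ is $0$ or lies in $[1,2]$.

**Fact 4** *Suppose that $R$ lacks the key of cluster $j$. If $t_j$ is touched, then at most three sites are touched. If $t_j$ is not touched, then $P(t_j)\le0$ or $P(t_j)>2\eta t_j^3$.*

*Proof* If $t_j$ is touched, then $P(t_j)\ne0$. If three more sites were touched, the largest of the four with $P\neq0$ would contradict Fact 3.

Now suppose that $t_j$ is not touched and $0<P(t_j)\le2\eta t_j^3$. Then $t_j$ and a touched site are two low sites. By Fact 1, two sites are touched, so three are low. By Fact 1 again, three sites are touched and $\|\Delta\|_\infty<1$.

Fix three touched sites. The polynomial $P$ is nonzero and has degree at most two, so it does not vanish at all three. Let $\zeta$ be the largest of them with $P(\zeta)\ne0$. If $t_j<\zeta$, then Fact 3, applied to these three sites and $t_j$, is contradicted at $\zeta$. So $t_j>\zeta$.

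Let $t\ge t_j$ be any site. If it is one of the three, then $P(t)=0$. Otherwise Fact 3, applied to the three sites and $t$, gives $P(t)<\eta t^3$. So in clusters $1,\dots,j$ all examples other than keys lie strictly above the plane. By (1), $\beta=0$, which contradicts Fact 2. □

*Proof of Theorem 5.1* Suppose that $R$ lacks a key. By (3) and Fact 2,
$$\operatorname{gap}(R)\ge\frac{\|\Delta\|^2}{2k^2}+\bar b\ge\min\Big(\frac1{2k^2},\frac{\eta}{kM^2}\Big)=\frac1{200k^2M^7}.$$
Dividing all coordinates by $2M^2$ puts the data into the unit ball and preserves violators. The gap is then at least $1/(800k^2M^{11})>\epsilon$. Hence the algorithm must name all keys.

The player of Sect. 3 simulates a round as follows. The player finds the depths in $R$ and, if $R$ is admissible, computes $P$. Only the violators in clusters with incomplete strings remain to be found. By (2), $R$ lacks the keys of these clusters, so Fact 4 applies to them.

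If such a cluster is not touched, then all of it or none of it lies strictly below the plane, and $P$ tells which. If it is touched by an example of depth $\ell$, then its violators are its examples outside $R$ of depth greater than $\ell$. Since $\ell\le\kappa_j$, one gift determines them. At most three such clusters are touched, so Lemma 3.1 gives the bound. □

## 6 A Matching Algorithm

The algorithm in Fig. 1 differs from OptSoftMargin in two main ways. It multiplies weights by a large factor, as in [1], and it keeps the examples that it has drawn. Its bound for exact training follows from the usual argument [1, 7, 9] and Theorem 2.2. Its bound for accuracy $\epsilon$ rests on the following inequality.

```
procedure AccumulateSoftMargin
  μ ← r/δ²;  u(i) ← 1 for all i in X;
  R ← any k positive and k negative examples;   % one preliminary round
  repeat
    add to R r examples drawn independently according to u;
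    V ← the set of violators of R;
    if u(V) ≤ 2δ·u(X)/r then multiply u(i) by μ for all i in V;
  until V = ∅;
  return the last local solution;
end-procedure.
```

**Fig. 1** A subset selection algorithm with budget $r$

**Lemma 6.1** *Let $s^*$ be optimal for $X$, and put $f_i=s_i^*g_i$. If $R$ is admissible and $V$ is its set of violators, then*
$$\sum_{i\in V}f_i\cdot z_R\ \ge\ \operatorname{gap}(R)+\sum_{i\notin R\cup V}|f_i\cdot z_R| .$$

*Proof* We have $\sum_{i\in X}f_i=(-w_X,1,-1)$. So for $z_R=(w,\theta_+,\theta_-)$,
$$\frac12\|w\|^2-(\theta_+-\theta_-)+\sum_{i\in X}f_i\cdot z_R=\frac12\|w\|^2-w\cdot w_X\ge\phi(X).$$
Since $f_i\cdot z_R\le\frac1k\max(0,g_i\cdot z_R)$, the left side is at most $\phi(R)+\sum_{i\notin R}f_i\cdot z_R$. Finally, $f_i\cdot z_R\le0$ for $i\notin R\cup V$. □

**Theorem 6.2** *Let $55\delta^2\le r\le m$ and $q=2\ln m/\ln(r/\delta^2)$. AccumulateSoftMargin needs $O(\delta q)$ expected rounds for exact training. For data in the unit ball and $0<\epsilon\le1/2$, it needs $O(nq\log(1/\epsilon))$ expected rounds for accuracy $\epsilon$.*

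*Proof* Imagine adding $r+1$ independent draws to the current set. By Lemma 2.1, a draw that violates the set obtained without it belongs to every basis of the enlarged set. At most $\delta$ draws do so. By symmetry, $\mathrm E[u(V)]\le\delta u(X)/(r+1)$; this is the Sampling Lemma [9]. So in each round the if-condition holds with conditional probability at least $1/2$. We call a round *productive* if the condition holds and $V\ne\emptyset$. It suffices to count productive rounds.

After $t$ productive rounds, $u(X)\le m(1+2/\delta)^t\le me^{2t/\delta}$. By Lemma 2.1, every nonempty $V$ meets a fixed basis of $X$, so $u(X)\ge\mu^{t/\delta}$. As $\ln\mu\ge4$, this gives $t\le\delta q$ and proves the first bound. It also gives $u(X)\le me^{2q}\le m^2$. Hence the number $\nu_i$ of times that $u(i)$ has been multiplied never exceeds $q$.

For the second bound, let $\mathbb B$ be the unit ball of $\mathbb R^{n+2}$, and consider the Minkowski sum
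$$K=\frac\epsilon7\,\mathbb B+\sum_{i\notin R}\rho_i\,[0,f_i],\qquad\rho_i=(1+1/q)^{-\nu_i}\in[1/e,1].$$
This body never grows, and it always contains a ball of radius $\epsilon/7$. Since $\sum\|f_i\|\le2\sqrt2$, it initially lies in a ball of radius $\epsilon/7+\sqrt2$. So its volume can fall by a total factor of at most $(1+10/\epsilon)^{n+2}$.

Consider a productive round with $\operatorname{gap}(R)>\epsilon$, just before the weights change. Write $K=K_0+Z$, where $Z$ is the sum of the segments of the violators, and let $f=\sum_{i\in V}\rho_if_i$. We have $\|z_R\|\le2\sqrt3<7/2$. By Lemma 6.1, the inner products of $z_R$ with points of $K_0$ fill an interval of length at most
$$\epsilon+\sum_{i\notin R\cup V}|f_i\cdot z_R|\ \le\ \sum_{i\in V}f_i\cdot z_R\ \le\ e\,(f\cdot z_R).$$
So every chord of $K_0$ parallel to $f$ has length at most $e\|f\|$. Adding the segment $[0,f]\subseteq Z$ lengthens each such chord by $\|f\|$. Hence
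$$\operatorname{vol}K_0\le\frac{\operatorname{vol}K}{1+1/e}\le\frac34\operatorname{vol}K .$$

The weight update replaces $K$ by $K_0+\frac q{q+1}Z$. By Minkowski's theorem on mixed volumes [11, Sect. 5.1], $\operatorname{vol}(K_0+tZ)$ is a polynomial in $t\ge0$ with nonnegative coefficients, and so it is convex. The update therefore multiplies the volume by at most $1-1/(4(q+1))$. Thus there are at most $4(q+1)(n+2)\ln(1+10/\epsilon)$ such rounds. □

Suppose now that $55\delta^3\le r\le m/(8\delta)$. Then both $q$ and $\lfloor\log_{4r}(m/2\delta)\rfloor$ are $\Theta(\log m/\log r)$. If moreover $k\ge2$ and $\epsilon\le k^{-3}$ is small, then $k^2\epsilon\le\epsilon^{1/3}$, so Theorem 5.1 applies with $J=\Omega(\min\{k,\log(1/\epsilon)\})$. Combining Theorems 4.3, 5.1 and 6.2 gives the following.

**Corollary 6.3** *Let $55\delta^3\le r\le m/(8\delta)$. The optimal worst-case expected number of rounds of a subset selection algorithm with budget $r$ is as follows.*

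(a) *For exact training with $n\ge2$, with or without rankings, it is*
$$\Theta\Big((k+n)\frac{\log m}{\log r}\Big).$$

(b) *Let $n\ge3$ be fixed, $k\ge2$, and $0<\epsilon\le\min(k^{-3},\epsilon_0)$, where $\epsilon_0>0$ is an absolute constant. For accuracy $\epsilon$ on data in the unit ball, without rankings, it is*
$$\Theta\Big(\min\Big\{k,\log\frac1\epsilon\Big\}\frac{\log m}{\log r}\Big).$$

*Some Remarks on the Remaining Gaps* The constants in (a) are absolute. In (b) the upper bound has a factor $n$ in front of $\log(1/\epsilon)$, and we have not shown that this factor is necessary. We also do not know whether (b) holds with rankings, or whether the lower bound of Theorem 4.3 can be attained with budgets of order $\delta^2$ or less.
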